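# Which Risk Measures Make Bayesian Model Predictive Control Stable?

Claude

*Autonomous unpublished manuscript*

Abstract— **Bayesian risk-aware model predictive control (MPC) applies one static risk functional to the whole horizon and re-solves the problem after every observation. For law-invariant functionals and horizons of at least two, we study when this is stable on every problem that meets the usual terminal-cost condition. If the risk is taken over the parameter after averaging out the noise, the expectation is the only stable coherent choice. Every other one makes an open-loop stable linear-quadratic system with random periodic coefficients diverge. If the risk is taken over parameter and noise together, stability holds exactly when the functional is concave under mixtures. We then repair the first scheme by storing one number per candidate model. For Conditional Value at Risk (CVaR), under the terminal-cost condition, the repaired closed loop never exceeds the risk computed at time zero. With a long horizon and plans that use memory, a mean–CVaR version needs no terminal cost and has bounded prior-expected average cost on every compact family of stabilizable linear systems. These guarantees assume exact posteriors and exact minimization, but neither excitation nor consistency.**

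## I. Introduction

A controller that learns during a single execution must behave well before it has identified the plant, and identification may never occur. Li, Lin, Zhou and Zhang [1] approached this task by combining MPC with Bayesian Risk Optimization [2]. Their controller applies a risk functional, under the current posterior, to the expected cost of the whole horizon. They argued that the receding horizon makes a stagewise nested risk unnecessary, and they left closed-loop stability open.

Existing stability theory changes the objective. The sequel [3] adopts a nested formulation and recovers stability asymptotically when the estimator is consistent. The risk-averse MPC schemes in [4], [5] are also nested, and [6] bounds averaged performance for stagewise risks by freezing an auxiliary parameter. The obstacle is that a static law-invariant risk is time consistent essentially only if it is entropic [7], [8].

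In this paper, we show that stability is governed by a weaker property than time consistency. Call a scheme *stabilizing* if its total cost is almost surely finite whenever the terminal cost is a robust control Lyapunov function. For every horizon of at least two, the scheme that takes the risk over both parameter and noise is stabilizing if and only if the functional is concave under mixtures of distributions. CVaR passes this test. Value at Risk (VaR), expectiles and the first-order mean–semideviation fail it, although the last two are coherent. We also attach an index to each functional. When finite, it gives an entropic bound on the closed-loop cost that is sharp up to an additive shift.

For the objective of [1] the answer is negative: among coherent functionals, only the expectation is stabilizing. The counterexamples have linear dynamics with random periodic coefficients, quadratic costs, no constraints and finitely many models, and they are stable when left uncontrolled. A separate example, with a continuous parameter, shows that the credible-interval rule of [1] can fail even when the posterior is consistent.

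Finally, we keep the objective of [1] and change how it is re-solved. Each model carries a ledger of past cost from which the effect of the noise has been removed. Under the terminal-cost condition, the resulting controller is stable and honors its initial CVaR. For compact families of stabilizable linear systems, a long horizon replaces that condition in the stability guarantee, provided that plans have memory and the objective puts positive weight on the mean.

Several ideas come from earlier work. Mixture concavity of risk measures was studied in [9]. Green [10] related quasi-convexity of preferences to exploitation by sequences of lotteries, and Ebert and Strack [11] showed that naive prospect-theory agents never stop gambling. Our index is a translation-invariant analogue of Debreu's least concave utility [12]. The counterexample to the objective of [1] builds on Raiffa's hedging by a coin toss [13]. Augmenting the state by the realized cost is standard for static CVaR [14], and [15] treats the precommitted problem with risk over the parameter. The linear result combines gain switching [16] with the long-horizon argument of [17].

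## II. Problem Formulation

Consider a system on Borel spaces,

$$x_{k+1}=f(x_k,u_k,\theta,w_k), \tag{1}$$

where $x_0$ is given, $\theta\in\Theta$ has prior $\pi_0$, and the noise $w_k$ is i.i.d. and independent of $\theta$. The admissible inputs may depend on the state. Let $\mathcal F_k=\sigma(x_0,\dots,x_k)$, and let $\pi_k$ be the law of $\theta$ given $\mathcal F_k$. We write $\mathbb E$ for expectation over parameter and noise, and $\mathbb E_\theta$ for expectation given $\theta$.

A *plan* $\psi$ chooses each of $T$ inputs as a Borel function of the states seen since the planning time. Given nonnegative costs $c$ and $c_T$, its cost and its expected cost from state $x$ are

$$J^\psi=\sum_{i=0}^{T-1}c(x_i,u_i)+c_T(x_T),\qquad j^\psi_\theta(x)=\mathbb E_W[J^\psi],$$

where $W$ is the law of the noise. At time $k$ the controller solves one of

$$\min_\psi\ \mathcal R_{\pi_k}\big[j_\theta^\psi(x_k)\big]\qquad\text{(parameter risk)}, \tag{2}$$

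$$\min_\psi\ \mathcal R_{\pi_k\otimes W}\big[J^\psi\big]\qquad\text{(total risk)}, \tag{3}$$

and applies the first input of the minimizer $\psi_k$. Problem (2) is the formulation of [1], without the factor $1/T$. The two problems coincide when there is no noise.

We write $V_k$ for the optimal value and $c_k=c(x_k,u_k)$ for the realized stage cost. Throughout, minimizers are assumed to exist and to be selected measurably. In the counterexamples they do exist, and the conclusions hold for every selection.

**Assumption II.1.** *There are a feedback law $\kappa$ and a constant $b\ge0$ such that, for all $x,\theta,w$,*

$$c(x,\kappa(x))+c_T\big(f(x,\kappa(x),\theta,w)\big)\le c_T(x)+b. \tag{4}$$

For $b=0$ this is the standard terminal-cost condition of MPC [18]. Put $C_N=\sum_{k<N}(c_k-b)$.

**Definition II.1.** *A scheme is* stabilizing *if $C_\infty<\infty$ with probability 1 on every problem satisfying Assumption II.1 with $b=0$.*

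When $c(x,u)\ge|x|^2$, this property gives $x_k\to0$.

**Remark.** The plans in [1] are memoryless. Memory is needed only in Section IV-D. All other results hold for either class of plans.

## III. Risk-Aware MPC Schemes

### A. Risk Functionals

A *risk functional* $\mathcal R$ assigns a real number to the law of each bounded random variable. It is monotone and satisfies $\mathcal R(0)=0$ and $\mathcal R(X+t)=\mathcal R(X)+t$. Hence it is 1-Lipschitz in the supremum norm. For $X$ bounded below, set $\mathcal R(X)=\lim_n\mathcal R(X\wedge n)$. We write $\mathcal R(X\mid\mathcal G)$ for the risk of a conditional law.

The functional is *coherent* if it is also subadditive and positively homogeneous. It is *mixture-concave* if

$$\mathcal R(p\mu+(1-p)\nu)\ge p\mathcal R(\mu)+(1-p)\mathcal R(\nu)$$

for all finitely supported laws $\mu,\nu$ and all $p\in[0,1]$. For example,

$$\mathrm{CVaR}_\alpha(X)=\min_t\{t+\mathbb E(X-t)^+/\alpha\},\qquad 0<\alpha<1,$$

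is a minimum of functions that are linear in the law [19], so it is mixture-concave.

Let $\varphi_\lambda(y)=(e^{\lambda y}-1)/\lambda$, with $\varphi_0(y)=y$. Then

$$\varphi_\lambda(y+t)=\varphi_\lambda(y)+e^{\lambda y}\varphi_\lambda(t). \tag{5}$$

The entropic risk is $\mathrm{Ent}_\lambda(X)=\varphi_\lambda^{-1}(\mathbb E\varphi_\lambda(X))$.

**Definition III.1.** *Let $\Lambda$ be the set of real $\lambda$ for which $\varphi_\lambda\circ\mathcal R$ is concave on finitely supported laws. The* index *of $\mathcal R$ is $\lambda^*=\sup\Lambda\in[-\infty,\infty]$.*

The set $\Lambda$ is closed, and $\varphi_{\lambda'}\circ\varphi_\lambda^{-1}$ is increasing and concave for $\lambda'<\lambda$. Therefore $\Lambda=\{\lambda\in\mathbb R:\lambda\le\lambda^*\}$, and $\mathcal R$ is mixture-concave exactly when $\lambda^*\ge0$.

**Lemma III.1.** *(i) If $\lambda\in\Lambda$ and $X\ge0$, then $\mathbb E\varphi_\lambda(\mathcal R(X\mid\mathcal G))\le\varphi_\lambda(\mathcal R(X))$ for every $\sigma$-field $\mathcal G$.*

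*(ii) If $\mathcal R$ is coherent, then $\mathcal R(X)\ge\mathbb EX$.*

*Proof.* (i) If $X$ takes finitely many values, this is Jensen's inequality on a finite-dimensional simplex. In general, put $X_n=n\wedge2^{-n}\lfloor2^nX\rfloor$. Under every law $\mathcal R(X_n)\uparrow\mathcal R(X)$, so monotone convergence applies.

(ii) By approximation, it suffices to take $X=g(\tau)$, with $\tau$ uniform on $\mathbb R/\mathbb Z$ and $g$ a step function. The average of $g(\tau+i/n)$ over $i=1,\dots,n$ has risk at most $\mathcal R(X)$, and it converges uniformly to $\mathbb EX$. □

### B. Ledger-Based Control Policy

Problem (2) averages out the future noise. Once that noise has been observed, it may favor some models over others, and the next optimization counts the difference as parameter risk. We cancel this effect with a ledger $L_k(\theta)$.

Fix a convex, nondecreasing, nonconstant and Lipschitz loss $\ell:\mathbb R\to\mathbb R$. Let $\bar j_{k+1}(\theta)$ be the expected cost under $\theta$ of the last $T-1$ stages of $\psi_k$, including the terminal cost, given the observed state $x_{k+1}$.

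**Algorithm 1: Ledger-Based Risk-Aware MPC**

Set $L_0\equiv0$. For $k=0,1,\dots$:

1. Choose $\psi_k$ to minimize $\mathbb E_{\pi_k}\big[\ell\big(L_k(\theta)+j^\psi_\theta(x_k)\big)\big]$.
2. Set $Z_k(\theta)=L_k(\theta)+j_\theta^{\psi_k}(x_k)$.
3. Apply the first input of $\psi_k$, observe $x_{k+1}$, and compute $\pi_{k+1}$.
4. Set $L_{k+1}(\theta)=Z_k(\theta)-\bar j_{k+1}(\theta)-b$.

To select $\ell$, solve (2) once at time zero and let $X^\circ=j_\theta^{\psi^\circ}(x_0)$ for the minimizer $\psi^\circ$. Thus $\mathcal R(X^\circ)=V_0$. We call $\ell$ *calibrated* if $\mathbb E\ell(X)\le\mathbb E\ell(X^\circ)$ implies $\mathcal R(X)\le V_0$.

For $\mathcal R=(1-\eta)\mathbb E+\eta\,\mathrm{CVaR}_\alpha$ with $0\le\eta\le1$, let $t$ attain the minimum in $\mathrm{CVaR}_\alpha(X^\circ)$. Then

$$\ell(z)=(1-\eta)z+\eta\big(t+(z-t)^+/\alpha\big) \tag{6}$$

is calibrated, because $\mathcal R(X)\le\mathbb E\ell(X)$ with equality at $X^\circ$.

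## IV. Stability Analysis

### A. Stability under Total Risk

We first show how a failure of concavity can be turned into a control problem.

A *gamble* consists of finitely supported laws $\mu_1,\mu_2$ and positive weights $p_1+p_2=1$. Put $\mu=p_1\mu_1+p_2\mu_2$. The *increment* $\xi$ of the gamble equals $\xi_i=\mathcal R(\mu_i)-\mathcal R(\mu)$ with probability $p_i$. It is the change in risk caused by learning $i$.

**Lemma IV.1.** *Let $\lambda>\lambda^*$ be real. There is $D<\infty$ such that the gambles supported in $[0,D]$ have at least one of the following properties.*

*(i) For every $\eta>0$, one of them has $|\xi|<\eta$ and $\mathbb E\varphi_\lambda(\xi)>0$.*

*(ii) For some $d>0$ and every $\eta>0$, one of them has $\Pr(\xi\ge d)\ge1-\eta$.*

*Proof.* Choose finitely supported $\nu_0,\nu_1$ such that $h=\varphi_\lambda\circ g$ is not concave on $[0,1]$, where $g(t)=\mathcal R((1-t)\nu_0+t\nu_1)$. By (5), we may translate both supports into some $[0,D]$. Writing $t$ as a convex combination of two other points defines a gamble. Again by (5), $\mathbb E\varphi_\lambda(\xi)>0$ exactly when $h(t)$ lies strictly below the corresponding chord.

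Suppose that $h$ is continuous but not concave on $(0,1)$. On some compact subinterval, $h$ minus its chord has a negative minimum. At the leftmost minimizer $t$ we have $h(t-s)+h(t+s)>2h(t)$ for all small $s>0$. Letting $s\to0$ gives (i).

Otherwise, either $h$ has an interior discontinuity, or $h$ is concave on $(0,1)$ and exceeds its one-sided limit at an endpoint. In both cases there are $d>0$ and pairs $s_n,t_n$ with $|s_n-t_n|\to0$ and $g(s_n)\ge g(t_n)+d$. Moreover, $t_n$ stays away from the endpoint of $[0,1]$ on the side opposite to $s_n$. Write $t_n$ as a convex combination of $s_n$ and that endpoint. The weight of $s_n$ tends to 1, which gives (ii). □

Next consider a rooted tree in which each node has a *level* $y$ and a *payment law* of risk $y$. The payment law at the root is a point mass. Each node that is not a leaf has one of two types.

- A *gamble node* uses a gamble and a number $\delta\in(0,1]$. Its child $i$ has probability $p_i$ and level $y+\xi_i-\delta$. The payment law of that child is $\mu_i$ shifted by $y-\mathcal R(\mu)-\delta$.
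- A *descent node* has finitely many children, with arbitrary probabilities, levels below $y$, and point-mass payment laws.

If a gamble is supported in $[0,D]$ and $y\ge D+1$, the payments at its children are nonnegative.

**Lemma IV.2.** *Suppose that all payments are nonnegative. There is a noise-free problem satisfying Assumption II.1 with $b=0$ on which, for every $T\ge2$, the controller moves down the tree with the given probabilities and pays only at a leaf. Its value $V_0$ is at most the level of the root. This remains true if moving on from a gamble node costs $\delta/2$.*

*Proof.* The states are the nodes, the possible payments and a cost-free rest state. At a node, the input *pay* leads to an amount drawn from the payment law. That amount is charged as the next stage cost, after which the system rests. The input *wait*, which is unavailable at leaves, leads to a child.

Let $\theta$ list the outcomes of all these draws, independent under $\pi_0$. Then there is no noise, and the posterior leaves the laws of unused draws unchanged. Let $c_T$ be the largest possible payment at a node, the amount at a payment state, and zero at rest. Then (4) holds with $\kappa=$ *pay* and $b=0$.

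Paying at once has risk $y$. Waiting once and then paying has risk at most $y-\delta/2$ at a gamble node, and less than $y$ at a descent node. Hence every optimal plan begins by waiting, except at a leaf. □

**Theorem IV.3.** *Let $\mathcal R$ be a risk functional with index $\lambda^*$, and consider scheme (3) with $T\ge2$.*

*(a) Under Assumption II.1, $\mathrm{Ent}_\lambda(C_N)\le V_0$ for every $N$ and every real $\lambda\le\lambda^*$.*

*(b) For every real $\lambda>\lambda^*$ there is $m\ge0$ with the following property. Let $\nu$ be any finitely supported law on $[m,\infty)$, let $v>\mathrm{Ent}_\lambda(\nu)$, and let $\epsilon>0$. Then some finite noise-free problem satisfies Assumption II.1 with $b=0$, has $V_0\le v$, and has a closed-loop cost $C_\infty$ whose law is within $\epsilon$ of $\nu$ in total variation.*

*(c) The scheme is stabilizing if and only if $\mathcal R$ is mixture-concave.*

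*Proof.* (a) Let $J_k$ be the cost that $\psi_k$ would incur if it were run to its end, so that $V_k=\mathcal R(J_k\mid\mathcal F_k)$. At time $k+1$, one available plan continues $\psi_k$ and appends $\kappa$. By (4), it costs at most $J_k-c_k+b$. Hence

$$C_{k+1}+V_{k+1}\le C_k+\mathcal R(J_k\mid\mathcal F_{k+1}).$$

Apply Lemma III.1(i) conditionally on $\mathcal F_k$ and use (5). This shows that $\varphi_\lambda(C_k+V_k)$ is a supermartingale. Since $V_N\ge0$, the claim follows.

(b) Take $D$ from Lemma IV.1 and put $m=D+1$. By Lemma IV.2, it suffices to build a suitable finite tree with root level $v$. Note that $v>m$.

In case (ii) of Lemma IV.1, put $\delta=\min(1,d/2)$ and choose $n\ge1$ so that $v+nd/2$ exceeds every atom of $\nu$. Repeat $n$ times a gamble with $\Pr(\xi\ge d)\ge1-\epsilon/n$, and make each failure a leaf. After $n$ successes, descend to leaves whose levels have law $\nu$.

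In case (i), put $v_0=\mathrm{Ent}_\lambda(\nu)$. The laws on the support of $\nu$ with entropic risk $v_0$ form a polytope whose vertices have at most two atoms. Write $\nu$ as a mixture of vertices. Choose $v'\in(v_0,v)$ below all atoms that exceed $v_0$. Let the root descend to one node of level $v'$ for each vertex, with the weights of the mixture. A one-point vertex is produced by one further descent.

Consider a vertex with atoms $z_-<v_0<z_+$ and mass $q$ at $z_+$. Choose $\eta>0$ so small that $z_-+\eta<v'$ and

$$q\varphi_\lambda(z_++\eta)+(1-q)\varphi_\lambda(z_-+\eta)<\varphi_\lambda(v'). \tag{7}$$

Choose a gamble and $\delta$ with $|\xi-\delta|<\eta$ and $\mathbb E\varphi_\lambda(\xi-\delta)>0$. Repeat it until the level leaves $[z_-+\eta,z_+]$. This happens with probability 1, and the exit level lies in $(z_-,z_-+\eta)$ or in $(z_+,z_++\eta)$.

By (5), $\varphi_\lambda$ of the stopped level is a bounded submartingale. Optional stopping and (7) show that the upper exit has probability $q'>q$. From an upper exit, descend to $z_+$ with probability $q/q'$ and to $z_-$ otherwise. From a lower exit, descend to $z_-$.

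The levels of the leaves now have law $\nu$. Cut the tree at a depth that is exceeded with probability less than $\epsilon$.

(c) If $\mathcal R$ is mixture-concave, then (a) with $\lambda=0$ and $b=0$ gives $\mathbb EC_\infty\le V_0\le c_T(x_0)$.

Otherwise, some gamble supported in an interval $[0,D]$ has $\mathbb E\xi>0$. Choose $\delta<\mathbb E\xi$. Start at level $D+1$, repeat the gamble as long as the level is at least $D+1$, and charge $\delta/2$ for each wait. The level is a random walk with positive drift. With positive probability it never falls below its starting point, and then $C_\infty=\infty$. □

**Remark.** When $\lambda^*$ is finite, (a) and (b) match. Take any finitely supported $\nu$ and any $v>\mathrm{Ent}_{\lambda^*}(\nu)$. Then (b) applies for $\lambda$ slightly above $\lambda^*$, once the same constant has been added to $\nu$ and $v$. In this sense, re-solving retains only one number from the risk functional.

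### B. Instability under Parameter Risk

For coherent functionals, instability already appears in convex problems. Consider a state $(y,z)\in\mathbb R^2$, starting at $(1,0)$, and an unconstrained scalar input. The dynamics depend on the phase $k\bmod(T+1)$:

$$(y,z)\mapsto\begin{cases}(ay+\xi u,\ u)&\text{in phase }0,\\ (ay+Yu,\ 0)&\text{in phase }1,\\ (ay,\ 0)&\text{in phases }2,\dots,T.\end{cases} \tag{8}$$

Here $0<a<1$. In phase 0 the noise draws a signal $s$ from a finite set. The signal determines $\xi$ and is observed in phase 1. The coefficient $Y$ depends on $s$ and on either $\theta$ or fresh noise. The phase and the signal are discrete components of the state. The costs are

$$c=(1-a^2)y^2+r(u-z)^2+r^4z^2,\qquad c_T=y^2+(r+r^4)z^2. \tag{9}$$

The stage cost is positive definite. The input $u=0$ is exponentially stabilizing and satisfies (4) with equality and $b=0$.

**Theorem IV.4.** *Let $\mathcal R$ be coherent and $T\ge2$.*

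*(a) If $\mathcal R$ is not the expectation, there is a problem (8)–(9) with finite $\Theta$ on which scheme (2) makes $|y_k|$ grow exponentially, for every parameter and every noise realization.*

*(b) If $\mathcal R$ is not mixture-concave, there is a problem (8)–(9) on which scheme (3) makes $|y_k|$ grow exponentially with probability 1.*

*Proof.* Let $\rho$ be the functional applied to the random cost in phase 0. It is $\mathcal R_{\pi_0}\mathbb E_W$ in (a), as long as the posterior equals the prior, and it is $\mathcal R$ in (b). In both cases $\rho$ is monotone, commutes with translations, is sublinear, and dominates $\mathbb E$ by Lemma III.1(ii).

*Step 1: the coefficients.* We construct finitely valued $\xi,Y$ and a number $\delta>0$ with

$$\mathbb E\xi>0,\qquad\rho(\xi+Y)=-\delta,\qquad\mathcal R(\pm Y\mid s)\ge\delta. \tag{10}$$

For (a), take a finitely valued $X$ with $\mathcal R(X)>\mathbb EX$. Moving a little mass to its largest atom makes all probabilities rational and preserves this inequality. Thus $X$ may be regarded as a function on $\mathbb Z_n$ with the uniform law. Let $\theta$ and $s$ be uniform on $\mathbb Z_n$, and put

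$$\delta=\tfrac13\big(\mathcal R(X)-\mathbb EX\big),\qquad\xi=\delta,\qquad Y=X(\theta+s)-\mathcal R(X)+\delta.$$

For each $\theta$, the mean of $\xi+Y$ over $s$ is $-\delta$. For each $s$, we have $\mathcal R(Y\mid s)=\delta$ and $\mathcal R(-Y\mid s)\ge-\mathbb E[Y\mid s]=2\delta$. This proves (10).

For (b), take a gamble whose increment has mean $\Delta>0$. The seminorm $\|X\|=\mathcal R(X)+\mathcal R(-X)$ is not identically zero, because $\|X\|\ge\mathcal R(X)-\mathbb EX$ and $\mathcal R\ne\mathbb E$. If $\|\mu_i\|=0$, add to $\mu_i$ a small independent multiple of a finitely valued variable with positive seminorm. This preserves $\Delta>0$ and makes $\|\mu_i\|>0$.

Choose $0<2\delta<\min(\Delta,\|\mu_1\|,\|\mu_2\|)$. Let $\Pr(s=i)=p_i$, and let the noise in phase 1 draw $X\sim\mu_s$. Put

$$Y=X-\mathcal R(\mu_s)+\delta,\qquad\xi=\mathcal R(\mu_s)-\mathcal R(\mu)-2\delta.$$

Then $\mathbb E\xi=\Delta-2\delta$ and $\xi+Y=X-\mathcal R(\mu)-\delta$. Also $\mathcal R(Y\mid s)=\delta$ and $\mathcal R(-Y\mid s)=\|\mu_s\|-\delta$. So (10) holds again.

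*Step 2: the input in phase 0 is positive.* By homogeneity, take $(y,z)=(1,0)$. Inputs in phases $2,\dots,T$ only add cost. Hence the first two inputs $u$ and $v_s$ of an optimal plan minimize $\rho(Q(u,v))$, where $y_1=a+\xi u$ and

$$Q(u,v)=1-a^2+(r+r^4)u^2+(1-a^2)y_1^2+r(v_s-u)^2+(ay_1+Yv_s)^2.$$

This objective is continuous and coercive. Since $Q(0,0)=1$, every minimizer has $\mathbb EQ\le1$. Therefore

$$|u|\le r^{-2},\qquad|v_s-u|\le(r\Pr(s))^{-1/2}. \tag{11}$$

The derivative of $Q(u+t,v+t)$ at $t=0$ is

$$Q'=2(r+r^4)u+2(1-a^2)y_1\xi+2(ay_1+Yv_s)(a\xi+Y).$$

By (11), there are $r_0$ and $a_0<1$ such that the sum of the last two terms is within $\delta$ of $2(\xi+Y)$ whenever $r\ge r_0$ and $a\ge a_0$. For $t>0$, optimality and sublinearity give

$$0\le\rho(Q(u+t,v+t))-\rho(Q(u,v))\le t\rho(Q')+O(t^2).$$

By (10), it follows that $0\le\rho(Q')\le2(r+r^4)u-\delta$. Hence

$$u_-:=\frac{\delta}{2(r+r^4)}\le u\le r^{-2}. \tag{12}$$

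*Step 3: the input in phase 1 is zero.* The horizon now covers phases $1,\dots,T$. Zero inputs give a deterministic cost. Using $v$ in phase 1 changes that cost by

$$rv^2-2ruv+2ay_1vY+Y^2v^2.$$

By (10) and (12), the risk of this change is at least

$$rv^2+2|v|\big(\delta a|y_1|-1/r\big).$$

For large $r$ and $a\ge1/2$, this is positive unless $v=0$. Thus $Y$ never enters the trajectory. In (a) the posterior therefore stays uniform, and Steps 2 and 3 apply in every period.

*Step 4: growth.* Each period multiplies $y$ by $a^T(a+\xi u)$, where $u$ satisfies (12) and is chosen before $s$ is drawn. Fix $r$ so large that, in addition, $\mathbb E\log(1+\xi u)\ge u_-\mathbb E\xi/2$ on the interval (12). Then fix $a$ so close to 1 that

$$\mathbb E\log\big(a^T(a+\xi u)\big)\ge u_-\mathbb E\xi/4$$

on that interval. In (a), $\xi$ is constant and the growth is sure. In (b), it follows from the strong law for bounded martingale differences. □

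Schemes (2) and (3) agree when $\mathcal R=\mathbb E$. Together with Theorem IV.3, this completes the classification.

**Corollary IV.5.** *Let $\mathcal R$ be coherent and $T\ge2$. Scheme (2) is stabilizing if and only if $\mathcal R$ is the expectation. Scheme (3) is stabilizing if and only if $\mathcal R$ is mixture-concave. Both equivalences remain true if only the problems (8)–(9) are tested.*

**Remark.** The period in (8) depends on $T$. With two discrete inputs, one example defeats (2) for all $T\ge2$. Take $X\ge0$ and $\delta$ as in Step 1 for (a). In state $s$, let *pay* lead to the payment $X(\theta+s)$, and let *wait* cost $\delta$ and redraw $s$. Paying has risk $\mathcal R(X)$, whereas waiting once and then paying has risk $\delta+\mathbb EX<\mathcal R(X)$. The controller therefore waits forever. This example needs only some $X$ with $\mathcal R(X)>\mathbb EX$, and not coherence.

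The algorithm in [1] takes the worst case over the equal-tailed credible interval $\mathcal C^\gamma$, and it interchanges minimum and maximum. That rule depends on the geometry of $\Theta$, so we treat it separately.

**Proposition IV.6.** *For every $\gamma\in(0,1)$ there is a noise-free problem with $\Theta=[0,1)$, satisfying Assumption II.1 with $b=0$, with the following property. For every $T\ge2$ and every true parameter, both the min–max and the max–min rule over $\mathcal C^\gamma$ give $C_\infty=\infty$. Yet the posterior is consistent, and the length of $\mathcal C^\gamma$ halves at every step.*

*Proof.* Let $\pi_0$ be uniform. The states are the dyadic intervals $I$, starting at $[0,1)$, together with payment and rest states as in Lemma IV.2. At an interval, the stage cost is 1 and the terminal cost is 3. Let $\mathcal C(I)$ be the middle $\gamma$-fraction of $I$, and let $I^-$ be the parent of $I$. At the root, put $\mathcal C(I^-)=\emptyset$.

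The input *wait* leads to the half of $I$ that contains $\theta$. The input *pay* leads to the payment 0 if $\theta\in\mathcal C(I^-)$, and to the payment 2 otherwise. Then (4) holds with $\kappa=$ *pay*. At $I$ the posterior is uniform on $I$, so $\mathcal C^\gamma=\mathcal C(I)$.

The set $\mathcal C(I)\setminus\mathcal C(I^-)$ is nonempty, since $\mathcal C(I)$ comes twice as close as $\mathcal C(I^-)$ to the endpoint shared by $I$ and $I^-$. On this set, paying at once costs 3. Waiting once and then paying costs 2 on all of $\mathcal C(I)$. So the min–max rule waits.

The optimal cost for a known parameter is 2 on $\mathcal C(I)\setminus\mathcal C(I^-)$ and 1 on the rest of $\mathcal C(I)$. The max–min rule therefore selects a parameter in the former set, and it also waits. □

### C. Guarantees of the Ledger-Based Policy

Algorithm 1 needs the terminal-cost condition only on average, which permits unbounded noise.

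**Theorem IV.7.** *Suppose that (4) holds for every $x$ and $\theta$ after averaging over $w$. Then Algorithm 1 has the following properties.*

*(a) For every $N$,*

$$\mathbb E_{\pi_0}\big[\ell(\mathbb E_\theta C_N)\big]\le\min_\psi\mathbb E_{\pi_0}\big[\ell(j^\psi_\theta(x_0))\big].$$

*In particular, $\sup_N\mathbb EC_N<\infty$, and the algorithm is stabilizing.*

*(b) If $\ell$ is calibrated, then $\mathcal R_{\pi_0}[\mathbb E_\theta C_N]\le V_0$ for every $N$, where $V_0$ is the initial value of (2).*

*(c) Suppose that the slopes of $\ell$ lie in $[l_0,l_1]$ with $l_0>0$. Suppose also that $|j^\psi_\theta(x)-j^\psi_{\theta^*}(x)|\le\omega(\theta)$ for all $\psi,x,\theta$, where $\omega$ is bounded and continuous and $\omega(\theta^*)=0$. Then*

$$j^{\psi_k}_{\theta^*}(x_k)-\inf_\psi j^\psi_{\theta^*}(x_k)\le2\frac{l_1}{l_0}\,\mathbb E_{\pi_k}[\omega].$$

*The right-hand side tends to zero whenever $\pi_k\to\delta_{\theta^*}$ weakly.*

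*Proof.* (a) We evaluate $L_k$, $Z_k$ and $\bar j_{k+1}$ at the random parameter. Since $j_\theta^{\psi_k}(x_k)=c_k+\mathbb E[\bar j_{k+1}\mid\mathcal F_k,\theta]$, the ledger satisfies

$$\mathbb E[L_{k+1}-L_k\mid\mathcal F_k,\theta]=c_k-b. \tag{13}$$

Let $\psi^+$ continue $\psi_k$ and append $\kappa$. The averaged form of (4) gives $j^{\psi^+}_\theta(x_{k+1})\le\bar j_{k+1}+b$, that is,

$$L_{k+1}+j^{\psi^+}_\theta(x_{k+1})\le Z_k.$$

Optimality of $\psi_{k+1}$ now yields $\mathbb E[\ell(Z_{k+1})\mid\mathcal F_{k+1}]\le\mathbb E[\ell(Z_k)\mid\mathcal F_{k+1}]$. Comparing with $\kappa$ at time zero, we obtain

$$\mathbb E\ell(Z_N)\le\mathbb E\ell(Z_0)\le\ell(c_T(x_0)+Tb). \tag{14}$$

All these variables are integrable, by induction. Indeed, suppose that $L_k$ is integrable and $\mathbb E\ell(Z_k)<\infty$. Since $Z_k\ge L_k$ and $\ell$ grows linearly at $+\infty$, the variable $Z_k$ is integrable. Hence so are $c_k$, $\bar j_{k+1}$ and $L_{k+1}$.

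By (13), $\mathbb E_\theta C_N=\mathbb E_\theta L_N\le\mathbb E_\theta Z_N$. Jensen's inequality and (14) prove the displayed bound. A second application of Jensen's inequality bounds $\ell(\mathbb EC_N)$, and hence bounds $\mathbb EC_N$ from above.

(b) By (a), $\mathbb E_{\pi_0}\ell(\mathbb E_\theta C_N)\le\mathbb E\ell(X^\circ)$. The claim follows from the definition of calibration.

(c) Let $h(\theta)$ be any $\pi_k$-integrable function with $h(\theta)\le j^\psi_\theta(x_k)$ for all $\psi$. The difference $\ell(L_k+j^\psi_\theta)-\ell(L_k+h)$ lies between $l_0(j^\psi_\theta-h)$ and $l_1(j^\psi_\theta-h)$. Therefore

$$\mathbb E_{\pi_k}[j_\theta^{\psi_k}-h]\le\frac{l_1}{l_0}\inf_\psi\mathbb E_{\pi_k}[j_\theta^\psi-h]. \tag{15}$$

Take $h=\inf_\psi j^\psi_{\theta^*}(x_k)-\omega$. The left-hand side of (15) is then at least the suboptimality of $\psi_k$ under $\theta^*$. The infimum on the right is at most $2\mathbb E_{\pi_k}[\omega]$. □

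### D. Linear Systems without a Terminal Cost

Assumption II.1 asks for one feedback law that works for all models. We now remove it for

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad c=|x|^2+|u|^2,\qquad c_T=0.$$

**Assumption IV.1.** *The parameter $\theta=(A,B)$ lies in a compact set $\Theta$ of stabilizable pairs, and $\mathbb E|w_k|^2=\sigma^2<\infty$.*

The prior is arbitrary. For instance, the sign of $B$ may be unknown.

**Lemma IV.8.** *Under Assumption IV.1, there are a policy with memory and a constant $\Gamma$, both depending only on $\Theta$, such that for all $\theta$, $x_0$ and $N\ge1$,*

$$\mathbb E_\theta\sum_{k<N}c_k\le\Gamma(|x_0|^2+N\sigma^2).$$

*Proof.* By compactness, there are gains $K_1,\dots,K_M$ and an integer $H$ such that each $\theta$ has a *good* gain, with $\|(A+BK_i)^H\|\le1/4$. Fix one good gain for the given $\theta$.

The policy uses one gain on each block of $H$ steps. Let $r_n$ be the norm of the state at the start of block $n$. Keep the gain if $r_{n+1}\le r_n/2$, and otherwise pass cyclically to the next gain.

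Let $\omega_n$ be the sum of $|w_k|$ over block $n$. There is $D\ge1$, depending only on $\Theta$, such that all states in the block, including its endpoint, have norm at most $D(r_n+\omega_n)$, and such that $r_{n+1}\le r_n/4+D\omega_n$ under the good gain.

Let $d_n<M$ be the number of switches needed to reach the good gain, and put $\Phi_n=(2D)^{d_n}r_n$. We claim that

$$\Phi_{n+1}\le\tfrac12\Phi_n+(2D)^M\omega_n.$$

This is immediate when there is no switch. If a switch occurs with $d_n\ge1$, then $d_n$ falls by one and $r_{n+1}\le D(r_n+\omega_n)$. If it occurs with $d_n=0$, then $r_{n+1}\le r_n/4+D\omega_n\le r_{n+1}/2+D\omega_n$, so $r_{n+1}\le2D\omega_n$. The claim holds in each case.

Consequently $\Phi_{n+1}^2\le\frac12\Phi_n^2+2(2D)^{2M}\omega_n^2$. Summing, and using $\mathbb E\omega_n^2\le H^2\sigma^2$, proves the lemma. □

This policy serves only for comparison. The controller does not need to know it.

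**Theorem IV.9.** *Let Assumption IV.1 hold and let plans have memory. Consider either*

*(i) scheme (3) with $\mathcal R=\mathrm{CVaR}_\alpha$, and put $g=1/\alpha$; or*

*(ii) Algorithm 1 with $b=0$ and a loss with slopes in $[l_0,l_1]$, where $l_0>0$, and put $g=l_1/l_0$.*

*Let $G=g\Gamma$. If $T\ge2G^2+1$, then for every $N$,*

$$\sum_{k<N}\mathbb E\big[|x_k|^2+|u_k|^2\big]\le2G(|x_0|^2+T\sigma^2)+(2G+1)NT\sigma^2.$$

*Proof.* Let $J_k$ be the cost of running $\psi_k$ to its end. Comparison with the policy of Lemma IV.8 gives

$$\mathbb E[J_k\mid\mathcal F_k]\le G(|x_k|^2+T\sigma^2). \tag{16}$$

In case (i), this uses $\mathbb EX\le\mathrm{CVaR}_\alpha(X)\le g\mathbb EX$ for $X\ge0$. In case (ii), it is (15) with $h=0$, whose proof does not use (4). By induction, (16) shows that every $\mathbb Ec_k$ is finite.

For some $i\in\{1,\dots,T-1\}$, the state predicted $i$ steps ahead under $\psi_k$ has conditional second moment at most $\mathbb E[J_k\mid\mathcal F_k]/(T-1)$. At time $k+1$, consider the plan that follows $\psi_k$ up to that state and then starts the policy of Lemma IV.8. It costs at most $J_k-c_k+e_k$, where $e_k\ge0$ is the cost of its second part. By Lemma IV.8 and (16),

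$$g\,\mathbb Ee_k\le\frac{G^2}{T-1}\big(\mathbb E|x_k|^2+T\sigma^2\big)+GT\sigma^2\le\tfrac12\mathbb Ec_k+\big(G+\tfrac12\big)T\sigma^2. \tag{17}$$

In case (i), we have $\mathrm{CVaR}_\alpha(X+e)\le\mathrm{CVaR}_\alpha(X)+g\mathbb Ee$ for $e\ge0$. Together with Lemma III.1(i), this gives

$$\mathbb EV_{k+1}\le\mathbb EV_k-\mathbb Ec_k+g\mathbb Ee_k.$$

Moreover, $V_N\ge0$ and $V_0\le G(|x_0|^2+T\sigma^2)$.

In case (ii), the same plan gives

$$\mathbb E\ell(Z_{k+1})\le\mathbb E\ell(Z_k)+l_1\mathbb Ee_k.$$

By (13) and Jensen's inequality, $\mathbb E\ell(Z_N)\ge\ell(0)+l_0\sum_{k<N}\mathbb Ec_k$. Also, $\mathbb E\ell(Z_0)\le\ell(0)+l_1\Gamma(|x_0|^2+T\sigma^2)$.

In both cases, summation yields

$$\sum_{k<N}\mathbb Ec_k\le G(|x_0|^2+T\sigma^2)+g\sum_{k<N}\mathbb Ee_k.$$

Substituting (17) and rearranging completes the proof. □

Case (ii) includes the mean–CVaR loss (6) for every $\eta<1$.

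## V. Examples and Discussion

Consider (8) with $T=2$ and $a=0.999$. Let $\theta$ and $s$ be uniform on $\{-1,1\}$, and take

$$\xi=\tfrac12,\qquad Y=2\theta s-1,\qquad c=(1-a^2)y^2+10(u-z)^2+z^2,\qquad c_T=y^2+11z^2.$$

Use scheme (2) with $\mathrm{CVaR}_\alpha$ for any $\alpha\le1/2$. By symmetry and strict convexity, the planned second input does not depend on $s$. The problem in phase 0 is then quadratic, and at $y=1$ its solution is

$$u=\frac{2a^2(20+a)-30a}{1275-(20+a)^2}\approx0.0143.$$

The controller pushes the state outward in order to make the next input cheaper. After seeing $s$, it finds that input too risky and omits it, as in Step 3, because $10u<ay_1$. Each period multiplies $y$ by $a^2(a+u/2)\approx1.004$, whereas doing nothing multiplies it by about $0.997$. Algorithm 1 with the calibrated CVaR loss has expected total cost at most 1 under both models, by Theorem IV.7(b).

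We next locate common functionals in the classification. If $\mathcal R$ is positively homogeneous, then $\Lambda$ is invariant under positive scaling, so $\lambda^*\in\{-\infty,0,\infty\}$. Since $\mathcal R\ge\mathrm{Ent}_\lambda$ for $\lambda\in\Lambda$, only the worst case has index $\infty$.

| Functional | Index | Scheme (3) stabilizing? |
|---|---|---|
| Worst case | $\infty$ | Yes |
| $\lambda^{-1}\log\mathrm{CVaR}_\alpha(e^{\lambda X})$, $\lambda>0$ | $\ge\lambda$ | Yes |
| Expectation, CVaR, mean–CVaR | $0$ | Yes |
| VaR at a level in $(0,1)$ | $-\infty$ | No |
| $\mathbb EX+\eta\mathbb E(X-\mathbb EX)^+$, $0<\eta\le1$ | $-\infty$ | No |
| Expectile with weight $\beta>1$ | $-\infty$ | No |

The second row follows from the mixture concavity of CVaR. When $b=0$, it gives the tail bound $\Pr(C_\infty\ge V_0+t)\le e^{-\lambda t}$. VaR is not concave because it jumps along the segment from $\delta_0$ to $\delta_1$.

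For the last two rows, mix the laws of $Y_1+t$ and $Y_2-t$ equally, with $t>0$ small. Here the $Y_i$ are finitely valued and never zero, and $q_i=\Pr(Y_i>0)$ satisfy $q_1<q_2$. For the semideviation, take $\mathbb EY_1=0$ and $Y_2=-Y_1$. The risk of the mixture is then $\eta t(q_2-q_1)/2$ below the average risk. The expectile of $X$ is the root $e$ of $\beta\mathbb E(X-e)^+=\mathbb E(e-X)^+$. If both $Y_i$ have expectile zero, the mixture has $\beta\mathbb EX^+-\mathbb EX^-=t(\beta-1)(q_1-q_2)/2<0$. Its expectile is therefore negative, while the average of the two expectiles is zero.

The negative results concern guarantees over a class of problems. They do not say that these schemes fail on every plant, and we have not decided whether (2) can fail on a time-invariant linear plant with additive noise and a long horizon. They also do not contradict the convergence results of [1], [3], which require a consistent posterior on a countable parameter set. In Theorem IV.4(a) the posterior never moves, and in Proposition IV.6 the parameter is continuous.

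The positive stability results are stated under the prior and use exact posteriors, so particle approximations need a separate analysis. The classification also exposes a design trade-off. Shapiro and Li [20] show that concavity in the distribution makes a risk functional sensitive to small contaminations. By Theorem IV.3, that same concavity is what scheme (3) needs in order to be stabilizing.
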